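\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Covering Four-Dimensional Space with Q-arrangements of Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix is a Q-matrix when its complementary cones cover the space. Ghorbal and Kozaily proved that in dimension $3$ it suffices to inspect the cones near their generators, and that the answer depends only on the signs of the subdeterminants. Both statements are known to fail in dimension $4$. We find what replaces them, with no assumption of non-degeneracy or feasibility. The cones cover $\bbr^4$ if and only if they cover a neighborhood of every nonzero vector lying on a complementary face with two generators. Whether a $4$-by-$4$ matrix is a Q-matrix depends only on the signs of its subdeterminants and of three explicit polynomials, taken with their images under the symmetries of the problem. Each of these additional polynomials must occur, as a factor, in every algebraic characterization. Finally, the criterion by faces of codimension two, now established for $n=3$ and $n=4$, fails for every $n\geq5$.
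\end{abstract}

\paragraph{AMS/MSC.} 90C33, 52B11, 52C40, 14P10.

\section*{Introduction}
For a real $n\times n$ matrix $M$ and $q\in\bbr^n$, a solution of the \emph{linear complementarity problem} is a pair of orthogonal nonnegative vectors $w,z$ with $w-Mz=q$ (see~\cite{CPS}). One calls $M$ a \emph{Q-matrix} if there is a solution for every $q$. Choosing, for each $i$, the $i$th column of either $I$ or $-M$ produces $2^n$ \emph{complementary cones}, and $M$ is a Q-matrix exactly when they cover $\bbr^n$~\cite{Murty}.

A given matrix can be tested in finitely many steps~\cite{AC,NS,DM}, and degree theory supplies sufficient conditions~\cite{GGT,RT}. Descriptions of the class itself are available for structured matrices, recently for certain banded ones~\cite{PGS}, and in small dimensions. For $n=3$, after earlier work in~\cite{KW,GGT,FWM}, Ghorbal and Kozaily~\cite{GK} proved two results regardless of degeneracy: the cones cover $\bbr^3$ if and only if each of the six generators has a covered neighborhood, and this property is decided by the signs of the subdeterminants of $M$.

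Dimension $4$ behaves differently. Kelly and Watson~\cite{KW} found that the non-degenerate Q-matrices no longer form an open set. Morris~\cite{Morris} showed that the eight generators can have covered neighborhoods while the space is not covered, and that the signs of the subdeterminants do not suffice. In the conclusion of~\cite{GK}, Ghorbal and Kozaily ask for an extension of their analysis to $n=4$, and for the polynomials that appear there. We answer this question.

Section~\ref{sec:def} fixes the vocabulary. Section~\ref{sec:ghost} studies uncovered regions that stay away from the complementary faces of codimension two, and Section~\ref{sec:four} proves that there are none in $\bbr^4$. Section~\ref{sec:alg} derives the algebraic characterization and shows that its additional polynomials are unavoidable. Section~\ref{sec:five} treats higher dimensions.

\textbf{Contributions.}
The following results are new as far as we know. Theorem~\ref{thm:four} reduces the covering of $\bbr^4$ to a local condition along $24$ faces with two generators. By Morris's example, faces with one generator are not enough. Theorem~\ref{thm:signs} characterizes $4$-by-$4$ Q-matrices by the signs of the subdeterminants and of the images, under the symmetries of the problem, of
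\begin{equation}\label{eq:three}
\begin{gathered}
m_{22}m_{33}m_{41}-m_{23}m_{31}m_{42},\qquad
m_{11}m_{22}m_{33}-m_{13}m_{21}m_{32},\\
\det(M_1-m_{21}e_2,\ M_2,\ M_3,\ M_4),
\end{gathered}
\end{equation}
where $M_i$ is the $i$th column of $M$. Theorem~\ref{thm:needed} shows that every one of these images is needed. Theorem~\ref{thm:five} shows that the analogue of Theorem~\ref{thm:four} is false for all $n\geq5$. No proof relies on a computer.

\section{Q-covering}\label{sec:def}
We mostly use the terminology of~\cite{GK}. The cone and the subspace spanned by a set $E$ are written $\la E\ra$ and $(E)$, and $\la E\ra^\circ$ is the relative interior of $\la E\ra$. An \emph{arrangement} is a list $\Sigma_0$ of $2n$ vectors of $\bbr^n$, grouped into dyads $\{a_i,a'_i\}$. The vectors $a_i,a'_i$ have \emph{index} $i$ and are \emph{partners}. A \emph{relabeling} permutes the indices and swaps some partners.

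A \emph{c-set} contains at most one vector of each index. Those with two and three elements are \emph{c-pairs} and \emph{c-triples}. We write c-sets as words: $12'4$ stands for $\{a_1,a'_2,a_4\}$. Two c-sets \emph{clash} at $i$ if one contains $a_i$ and the other $a'_i$. A \emph{c-cone} is the cone of a c-set with $n$ elements, and it is \emph{full} if they are linearly independent.

For $k\geq1$, let $\Sigma_k$ be the union of the cones of the c-sets with at most $k$ elements, and let $\Sigma=\Sigma_n$. The arrangement is \emph{covering} if $\Sigma=\bbr^n$. For $a_i=e_i$ and $a'_i=-M_i$, this says that $M$ is a Q-matrix. We always assume that some c-cone is full, which is automatic for matrices and necessary for covering.

A vector is \emph{surrounded} if it lies in the interior of $\Sigma$. A \emph{hole} is a connected component of $\bbr^n\setminus\Sigma$.

\begin{definition}[Ghost hole]
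For $n\geq3$, a hole is a \emph{ghost} if its closure meets $\Sigma_{n-2}$ only at the origin.\footnote{The word is borrowed from the first arXiv version of~\cite{GK}, where it refers to cells having no vertex in $\Sigma_0$.}
\end{definition}

\section{Ghost Holes}\label{sec:ghost}
Holes need not be convex, but ghosts are. The proof follows the classical Tietze--Nakajima passage from local to global convexity.

\begin{lemma}\label{lem:convex}
The closure $K$ of a ghost $H$ is a pointed convex polyhedral cone with interior $H$. For each facet $\Phi$ of $K$ there is a linearly independent c-set $T$ with $n-1$ elements such that $\Phi\setminus\{0\}\subseteq\la T\ra^\circ$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, a nonzero vector of $K\cap\Sigma$ lies in $\la T\ra^\circ$ for a linearly independent c-set $T$. It is neither in $\Sigma_{n-2}$ nor surrounded, so $|T|=n-1$.

Let $x,y,z$ be linearly independent, with the segments $[x,y]$ and $[y,z]$ in $H$. We claim that $[x,z]\subseteq H$. Otherwise let $w$ be the first point of $[y,z]$ for which $[x,w]$ meets $\Sigma$. Then $[x,w]\subseteq K$, and $[x,w]$ meets some $\la T\ra^\circ$ as above. It is not transversal to $(T)$, since earlier segments would then meet $\la T\ra$ too. So it lies in $(T)$. As $x\notin\la T\ra$, it meets the relative boundary of $\la T\ra$, which is in $\Sigma_{n-2}$. This is a contradiction.

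Applying the claim along a generic polygonal path, we see that $H$ contains the segment between any two of its points that are linearly independent. Thus $K$ is convex. It is a union of closed chambers of a finite hyperplane arrangement, hence polyhedral, and $K\neq\bbr^n$ since $\Sigma_{n-2}\neq\{0\}$. A cone $\la T\ra^\circ$ meeting the interior of $K$ would be crossed by one of these segments, so the interior of $K$ is $H$.

A facet $\Phi$ is covered by finitely many cones $\la T\ra$, so one of them spans the same hyperplane and meets $\Phi\setminus\{0\}$. This connected set avoids the relative boundary of $\la T\ra$, so it lies in $\la T\ra^\circ$. In particular $\Phi$ is pointed, and so is $K$.
\end{proof}

The covering property is not stable under perturbation. A ghost, however, survives if the vectors are pushed away from it.

\begin{lemma}\label{lem:generic}
If some arrangement in $\bbr^4$ has a ghost, then so does an arrangement whose $32$ coordinates are algebraically independent over $\mathbb Q$. In the latter case, each extreme ray of the closure of the ghost lies on exactly three facets.
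\end{lemma}
\begin{proof}
Choose a pointed closed convex cone $C$ containing $K\setminus\{0\}$ in its interior, with $C\cap\Sigma_2=\{0\}$. Replace each $a\in\Sigma_0$ by $\tilde a=a-b_a$, where the $b_a\in H$ are small and make the coordinates algebraically independent. If a nonnegative combination of the $\tilde a$ lies in $H$, or in $C\setminus\{0\}$, then so does the same combination of the $a$. Hence $H$ stays uncovered and $C\cap\tilde\Sigma_2=\{0\}$.

Choose a c-triple $T$ for each facet of $K$ by Lemma~\ref{lem:convex}, and let $\tilde K$ be the cone cut out by the perturbed half-spaces, bounded by the hyperplanes $(\tilde T)$. By compactness of the unit sphere, for small $b_a$ we have $\tilde K\subseteq C$ and $\tilde K\cap(\tilde T)\subseteq\la\tilde T\ra$, and the interior of $\tilde K$ meets $H$. The boundary of $\tilde K$ is thus covered. The new hole containing $H$ lies in $\tilde K$ and is a ghost.

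Suppose that an extreme ray $\bbr_+p$ of its closure lies on four facets, with triples $T_1,\dots,T_4$. We can choose them so that $(T_1)\cap(T_2)\cap(T_3)=\bbr p$. Since $p\in\la T_k\ra^\circ$ for all $k$, two of the triples share at most one vector. So some $a\in T_4$ belongs to at most one of $T_1,T_2,T_3$. Move $a$ slightly off $(T_4)$, keeping it in the hyperplane of that other triple, if any. The first three hyperplanes are unchanged and the fourth no longer contains $p$. The determinant of the four normals is therefore a nonzero polynomial with rational coefficients, and its vanishing contradicts algebraic independence.
\end{proof}

From here to the end of Section~\ref{sec:four}, we assume that $H$ is a ghost in $\bbr^4$ with closure $K$, and that the coordinates are algebraically independent. We seek a contradiction.

We name each facet of $K$ by its c-triple $T$, and say that it \emph{uses} the three vectors of $T$. Its \emph{type} is the missing index. Let $h_T$ be a linear form vanishing on $T$ and positive on $H$. It vanishes at no other vector of $\Sigma_0$. We say that $T$ is \emph{positive} or \emph{negative on} $a$ according to the sign of $h_T(a)$, and put
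\[
P(T)=\{a\in\Sigma_0: h_T(a)>0\}.
\]
Two facets with a common nonzero point are \emph{neighbors}. By Lemma~\ref{lem:generic}, they share a ridge, that is, a two-dimensional face.

\begin{lemma}\label{lem:basic}
Let $T$ be a facet.
\begin{enumerate}
\item[(a)] Every element of $P(T)$ is the partner of an element of $T$.
\item[(b)] Every other facet $U$ uses an element of $P(T)$. If $U$ is a neighbor of $T$, then $h_T$ takes both signs on the vectors of $U$, so the two triples share at most one vector.
\item[(c)] For each $a\in T$, some neighbor of $T$ is positive on $a$ and some neighbor is negative on $a$.
\item[(d)] $|P(T)|\geq2$.
\end{enumerate}
Moreover, the facets positive on a given vector form a connected set for the neighbor relation, and so do those negative on it.
\end{lemma}
\begin{proof}
If $T$ were positive on a vector $a$ of the missing index, the c-cone $\la T,a\ra$ would meet $H$. This gives (a). The form $h_T$ is positive somewhere on $\la U\ra$, and for a neighbor it vanishes somewhere on $\la U\ra^\circ$. This gives (b). For (c), the facet is cut out in $(T)$ by its neighbors and contains neither $a$ nor $-a$. If $P(T)=\{a\}$, all other facets use $a$ and none is negative on $a$, contrary to (c). This gives (d). The last statement is dual to the standard fact that the vertices of a polytope lying in an open half-space induce a connected subgraph.
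\end{proof}

\section{Q-covering for $n=4$}\label{sec:four}
We first show that $K$ has only four facets, by slicing it parallel to the dyads. Three configurations then remain, and we exclude them directly.

\subsection{Inner and Outer Facets}
Consider an index that occurs in some facet. We take it to be $4$; everything applies to the other such indices after relabeling. A facet is \emph{inner} (for the index $4$) if it is positive on $a_4$ or on $a'_4$, and \emph{outer} otherwise. By Lemma~\ref{lem:basic}(a,c), some facet is positive on $a_4$, some facet is positive on $a'_4$, and a facet negative on either vector is outer. In particular outer facets exist. Put
\[
W=(a_4,a'_4),\qquad S=H+W,\qquad J=H-\la a_4,a'_4\ra .
\]
A c-set on the indices $1,2,3$ is \emph{inner} if its cone meets $J$, and \emph{outer} if its cone meets $S\setminus J$. It may be neither. The sections of these cones by planes parallel to $W$ are images of Lemke's almost complementary paths~\cite{Lemke}.

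\begin{lemma}\label{lem:inner}
\begin{enumerate}
\item[(a)] An inner c-set and an outer c-set always clash.
\item[(b)] The cone of an inner c-set does not meet $H+\bbr a_4$.
\item[(c)] Delete from a facet its vector of index $4$, if any. The remaining c-set is inner if the facet is inner, and outer if the facet is outer.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\in S$, consider the non-empty open polygon
\[
\Pi(y)=\{(s,t): y+sa'_4+ta_4\in H\}.
\]
A facet positive on one of $a_4,a'_4$ uses the other. So the inner facets impose conditions $s>s_0(y)$ and $t>t_0(y)$, with $s_0,t_0$ continuous. The conditions imposed by outer facets are preserved when $s$ or $t$ decreases.

If $s_0(y),t_0(y)\geq0$, then $y\in J$. Conversely, let $y\in J\cap\la E\ra$ for a c-set $E$ on the indices $1,2,3$, and take $(s,t)\in\Pi(y)$ with $s,t\geq0$. If $s_0(y)<0$, then $(0,t)\in\Pi(y)$, so the covered vector $y+ta_4$ lies in $H$. Hence $s_0(y)\geq0$, and likewise $t_0(y)\geq0$.

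It follows that $J\cap\la E\ra$ is open and closed in the convex set $S\cap\la E\ra$. So no c-set is both inner and outer. Applied to the union of two c-sets that do not clash, this gives (a). It also gives (b), because $s_0<0$ on $H+\bbr a_4$.

For (c), take $p$ in the relative interior of a facet $T$, expand it on $T$, and let $y$ be what remains after deleting the term of index $4$, if any. If $T$ is positive on $a\in\{a_4,a'_4\}$, then $p+\varepsilon a\in H$ for small $\varepsilon>0$, so $y\in J$. If $T$ is outer, it is negative on one of these vectors, so $y\in S$. Also $h_T\leq0$ on $y+\la a_4,a'_4\ra$, so $y\notin J$.
\end{proof}

The empty c-set clashes with nothing, so $0\notin S$. Thus $S/W$ is an open sector of the plane $\bbr^4/W$ that avoids the origin. By Carath\'eodory's theorem in that plane, every outer c-triple contains an outer c-pair.

\subsection{Creases}
A \emph{crease} of index $4$ is a ridge between two facets $T,T'$ that are positive on the same vector of index $4$. It is \emph{pure} if $T,T'$ have the same type, and \emph{mixed} otherwise.

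Label so that both facets are positive on $a'_4$. Both then use $a_4$. The plane spanned by the crease contains $a_4$, while the crease contains neither $a_4$ nor $-a_4$. So the third facet through one of its extreme rays is positive on $a_4$, and the third facet through the other is negative on $a_4$. We call them the \emph{bottom} $T^-$ and the \emph{top} $T^+$. The bottom is inner and uses $a'_4$. The top is outer.

Normalize $h=h_T$ and $h'=h_{T'}$ by $h(a'_4)=h'(a'_4)=1$. Fix $p$ in the relative interior of the crease; then $p\in S$. The form $g=h-h'$ vanishes on $W+\bbr p$. By algebraic independence, it vanishes at no vector of index $1$, $2$ or $3$. Call such a vector \emph{left} if $g<0$ there, and \emph{right} if $g>0$.

A c-pair on these indices is \emph{active} if its cone contains $p$ modulo $W$. An active pair consists of a left and a right vector, and it is either inner or outer. All nonzero points of the crease are positive multiples of $p$ modulo $W$. Consequently the pairs obtained from $T,T',T^-$ by deleting the index $4$ are active and inner, and $T^+$ contains an active outer pair.

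\begin{lemma}\label{lem:pure}
Let $T,T'$ be neighbors of the same type that use a common vector. Then, up to relabeling,
\[
T=124,\qquad T'=1'2'4,\qquad P(T)=2'4',\qquad P(T')=14'.
\]
They form a pure crease, with $a_1,a'_1$ left and $a_2,a'_2$ right, and every outer pair is $12'$ or $1'2$. In particular, $T$ and $T'$ are not both inner for an index at which they clash.
\end{lemma}
\begin{proof}
The triples share exactly one vector, so we may take $T=124$ and $T'=1'2'4$. By Lemma~\ref{lem:basic}(b), $T$ is positive on exactly one of $a'_1,a'_2$. By Lemma~\ref{lem:basic}(d), it is positive on $a'_4$. The same holds for $T'$, so we have a crease. Label so that $h'(a_1)>0>h'(a_2)$, which makes $a_1$ left and $a_2$ right. An outer pair clashes with $12$ and $1'2'$, so it is $12'$ or $1'2$. One of these is active, so $a'_2$ is right or $a'_1$ is left. Either way, $h(a'_2)>0>h(a'_1)$.
\end{proof}

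\begin{lemma}\label{lem:mixed}
Up to relabeling, a mixed crease has $T=124$ and $T'=1'34$. Both facets are inner for the index $1$, the vectors $a_1,a_3$ are left, and $a'_1,a_2$ are right. Moreover:
\begin{enumerate}
\item[(a)] the bottom is $234'$, $2'34'$ or $23'4'$;
\item[(b)] if the top has type $4$, then $12'$ or $1'3'$ is outer.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the types be $3$ and $2$. The triples share only $a_4$, which gives the stated labels. By Lemma~\ref{lem:basic}(a,b), $h(a_3)<0<h(a'_1)$ and $h'(a_2)<0<h'(a_1)$. This proves the first assertions. An outer pair clashes with $12$ and $1'3$, so it is one of
\begin{equation}\label{eq:outer}
12',\qquad 1'3',\qquad 2'3'.
\end{equation}
Exchanging $T$ and $T'$ amounts to swapping $a_1$ with $a'_1$ and the index $2$ with the index $3$.

(a) The neighbors $T,T^-$ clash at $4$ and are both inner for $4$. If $T^-$ had type $3$, Lemma~\ref{lem:pure} would force $T^-=1'2'4'$. Then $1'2'$ is active, so $a'_2$ is left and $12'$ is not active. The other two pairs in~\eqref{eq:outer} do not clash with the inner pair $1'2'$. No active outer pair would remain. So $T^-$ does not have type $3$, nor, by symmetry, type $2$. It has type $1$. Finally, $2'3'$ clashes with no pair in~\eqref{eq:outer}, so it is not inner.

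(b) Suppose the contrary. Then $2'3'$ is the only outer pair and it is active. By symmetry we may assume $T^+=12'3'$. The pairs $12'$ and $1'3'$ are neither outer nor inner, so they are not active. As $T^+$ uses an element of $P(T)$, we have $h(a'_2)>0$. After positive rescalings of the vectors, $(h,h')$ takes the values
\[
\begin{array}{cccccc}
a_1&a_2&a'_1&a_3&a'_2&a'_3\\
(0,1)&(0,-1)&(1,0)&(-1,0)&(\xi,-1)&(-1,\eta)
\end{array}
\]
with $\xi>0$. Since $a'_2$ is right, $a'_3$ is left, that is, $\eta>-1$. Let $r$ be a linear form vanishing on $W$ with $r(p)=1$. Then $r(a_1+a_2)>0$ and $r(a'_1+a_3)>0$. Put
\begin{gather*}
b=(1+\xi)a_1+a'_2,\qquad b'=(1+\eta)a'_1+a'_3,\\
u=a_1+a'_2+\xi a_3,\qquad v=a'_1+\eta a_2+a'_3,\qquad w=(1-\xi\eta)a_1+a'_2+\xi a'_3 .
\end{gather*}
The form $g$ vanishes at $b$ and $b'$, so inactivity gives $r(b),r(b')\leq0$. Both $h$ and $h'$ vanish at $u,v,w$, so these vectors are multiples of $p$ modulo $a_4$. The vector $w$ spans the ray where the crease meets $T^+$, so $r(w)>0$.

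The triples $12'3$ and $1'23'$ contain no outer pair, so they are not outer. By Lemma~\ref{lem:inner}(b), their cones miss $H+\bbr a_4$. If $r(u)>0$, then $p\in K$ would be interior to $\la12'3\ra+\bbr a_4$, which is impossible. So $r(u)\leq0$. Likewise $r(v)\leq0$ if $\eta>0$. Now apply $r$ to the identities
\begin{align*}
u+\xi v-w&=\xi(a'_1+a_3)+\xi\eta(a_1+a_2),\\
b+\xi b'-w&=\xi(1+\eta)(a_1+a'_1),\\
u+\xi b'-w&=\xi(a'_1+a_3)+\xi\eta(a_1+a'_1).
\end{align*}
For $\eta>0$, the first is contradictory. The second gives $r(a_1+a'_1)<0$, so for $\eta\leq0$ the third is contradictory.
\end{proof}

\begin{proposition}\label{prop:pure}
If $K$ has a pure crease, then up to relabeling its facets are $124$, $1'2'4$, $1'34'$ and $12'3'$, the first two being as in Lemma~\ref{lem:pure}.
\end{proposition}
\begin{proof}
Take $T,T'$ as in Lemma~\ref{lem:pure}. A bottom of type $3$ would share a vector with $T$ or $T'$, contrary to the last statement of that lemma. So $T^-$ uses a vector of index $3$, say $a_3$. The relabeling $a_1\leftrightarrow a'_2$, $a'_1\leftrightarrow a_2$ exchanges $T$ with $T'$ and left with right. We may thus assume that $a_3$ is right, so $T^-$ is $134'$ or $1'34'$.

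Only one of $12',1'2$ clashes with $T^-$. Hence there is a single outer pair, and every outer facet uses both of its vectors. No two outer facets are then neighbors. By Lemma~\ref{lem:basic}(c), no outer facet uses $a_4$ or $a'_4$. The outer facets are therefore exactly those negative on $a_4$. By connectedness, $T^+$ is the only one, and it has type $4$. It uses elements of $P(T)=2'4'$ and of $P(T')=14'$, so the outer pair is $12'$, and $T^-=1'34'$.

For the same reason, a facet other than $T,T'$ using $a_4$ would be $12'4$, a second outer facet. So only $T$ and $T'$ are positive on $a'_4$.

Suppose that a facet other than $T^-$ is positive on $a_4$. By connectedness, $T^-$ lies on a crease of index $4$, whose top must be $T^+$ and whose bottom must be $T$ or $T'$. If this crease is pure, Lemma~\ref{lem:pure} says that outer pairs have indices $1$ and $3$. If it is mixed, its facets clash at the type of the bottom, which is $3$, by Lemma~\ref{lem:mixed}(a). Then Lemma~\ref{lem:mixed}(b) gives an outer pair involving the index $3$. Both conclusions are false.

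So there are four facets. Some neighbor of $T^-$ is positive on $a_3$ and hence uses $a'_3$, which gives $T^+=12'3'$.
\end{proof}

\begin{proposition}\label{prop:nopure}
If $K$ has no pure crease, then it has exactly four facets, one of each type.
\end{proposition}
\begin{proof}
\emph{Step 1: each index has at most one crease.} Consider the index $4$, and let a ray sweep the sector $S/W$. For $y$ above this ray, $\Pi(y)$ has a side on $s=s_0(y)$ and a side on $t=t_0(y)$, meeting at a corner. Each of these sides lies in a single inner facet, unless it lies in a crease. The two current facets thus change only when the ray passes a crease.

At a crease, name $T,T'$ so that the ray moves to the right. We have $g\leq0$ on the facet $T$ and $g\geq0$ on the facet $T'$, and the corner lies only on $T,T',T^-$. So the current facets change from $T,T^-$ to $T',T^-$. By Lemma~\ref{lem:mixed}, their right vectors have the same index before the crease (namely $2$), and different indices after it (namely $1$ and $2$). While a facet is current, the ray stays strictly between the images of its two vectors of index other than $4$, so its right vector does not change. Hence no second crease can follow.

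Thus an index with a crease has exactly three inner facets, and they share a ray. For an index without a crease, at most one facet is positive on each of its vectors.

\emph{Step 2: there are four facets.} Suppose there is no crease, and fix a facet. Every other facet is positive on one of its three vectors, so there are at most three others.

Otherwise take a crease as in Lemma~\ref{lem:mixed}. Call a facet \emph{spare} for this crease if it is not among $T,T',T^-,T^+$. We claim that if $V$ is spare, then:
\begin{enumerate}
\item[(i)] $V$ is inner exactly for the indices $2$ and $3$, the types of the two facets of the crease;
\item[(ii)] the top has type $4$, the index of the crease, and it forms with one of $T,T'$ a crease of index $1$ whose bottom is the other.
\end{enumerate}
By Step 1, $V$ is outer for $4$. The facets $T,T'$ are inner for $1$. A third such facet shares a ray with both, and is not $T^-$, which has type $1$. So it can only be $T^+$, and $V$ is outer for $1$. Since $T$ and $T'$ both use elements of $P(V)$, we get $P(V)=23$. This proves (i).

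The top uses an element of $P(V)$, by symmetry $a_3$. It clashes with $1'3$ and with $12$, which forces $T^+=12'3$. As $T'$ uses an element of $P(T^+)$, the top is positive on $a'_1$. So is $T$, while $T'$ is positive on $a_1$. This proves (ii).

Suppose now that a spare facet $V$ exists, and keep these labels. The second crease, between $T$ and $T^+$, has bottom $T'$, and its facets have types $3$ and $4$. Since $V$ is inner for $2$, it is not spare for that crease, so it is its top. Then $T^-$ is spare for it. By the claim, $T^-$ is inner for $3$, while $V$ has type $1$ and lies on a third crease, of index $2$. As $V$ uses $a'_2$, this crease is between $V$ and $T^+$, with bottom $T$. Its facets have types $1$ and $4$, so $T^-$ is not spare for it and is its top. Then $T'$ is spare, and (ii) says that $T^-$ has type $2$. But $T^-$ has type $1$. So no spare facet exists.

\emph{Step 3: the types differ.} Any two facets are now neighbors. By Lemma~\ref{lem:basic}(c), no vector is used by three facets. Suppose two facets have the same type. By Lemma~\ref{lem:pure} they are disjoint as triples, say $T=123$ and $T'=1'2'3'$. Each of the other facets $U,V$ shares at most one vector with $T$ and at most one with $T'$, hence exactly one with each. By Lemma~\ref{lem:basic}(a,b), $T'$ is positive on the vector shared by $T$ and $U$. So $V$ is negative on it. Likewise $U$ is negative on the vector shared by $T$ and $V$. Both $U$ and $V$ must then be positive on the third vector of $T$. Its partner is used by $T',U,V$, a contradiction.
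\end{proof}

\subsection{Surrounding}

\begin{theorem}\label{thm:four}
No arrangement in $\bbr^4$ has a ghost. Consequently, $\Sigma=\bbr^4$ if and only if every nonzero vector of $\Sigma_2$ is surrounded.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:generic} and Propositions~\ref{prop:pure} and~\ref{prop:nopure}, it remains to exclude a ghost with four facets $T_1,\dots,T_4$. Take their forms as coordinates, so that $K=\bbr^4_+$. Every nonzero vector of $K$ with zero $k$th coordinate is a positive combination of the triple $T_k$. Every vector used by a facet has both a positive and a negative coordinate. Since $H$ is uncovered and all c-cones are full,
\begin{equation}\label{eq:star}
\text{no positive combination of a c-set with four elements lies in $K$.}
\end{equation}

\emph{Case 1: there is a pure crease.} Let $T_1=124$, $T_2=1'2'4$, $T_3=1'34'$, $T_4=12'3'$. The signs are
\[
a_1=(0,+,-,0),\quad a'_2=(+,0,-,0),\quad a_3=(-,-,0,+),\quad a_4=(0,0,+,-).
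\]
There are $\alpha,\beta,\gamma>0$ such that $z=a_3+\alpha a'_2+\beta a_1+\gamma a_4$ is a multiple of $e_4$. By~\eqref{eq:star}, $-z\in K$. Add to $-z$ three vectors of $K$: a point of the facet $T_3$ in which $a_3$ has coefficient $1$, a point of the facet $T_4$ in which $a_1$ has coefficient $\beta$, and the positive multiple $\gamma a_4+\kappa a'_2+\lambda a'_1$ of $e_4$. The third coordinates of this last vector, of $z$ and of $a'_1$ vanish, whence $\kappa>\alpha$. The sum is a positive combination of $1'2'3'4'$, contrary to~\eqref{eq:star}.

In the remaining cases, let $T_k$ have type $k$. Three facets involve the index $k$. Label so that two of them use $a_k$ and the third, $T_{\pi(k)}$, uses $a'_k$. Then $a_k$ is negative in coordinate $k$, positive in coordinate $\pi(k)$, and zero elsewhere. The map $\pi$ has no fixed point. It has no cycle of length two, since two facets would then share two vectors. Up to relabeling, $\pi$ is $1\to2\to3\to4\to1$ or $4\to1\to2\to3\to1$.

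\emph{Case 2: $\pi$ is a cycle of length four.} For each $k$, some positive combination of $1234$ is a multiple of $e_k$, and the multiple is negative by~\eqref{eq:star}. Hence $-K\setminus\{0\}\subseteq\la1234\ra^\circ$. The triple $T_{\pi(k)}$ consists of $a'_k$ and two unprimed vectors, and one of its positive combinations lies in $K$. So $-a'_k\in\la1234\ra^\circ$ for all $k$. In the basis $a_1,\dots,a_4$, the arrangement is that of a matrix with positive entries. Every such matrix is a Q-matrix~\cite{Murty}, a contradiction.

\emph{Case 3: $T_1=23'4'$, $T_2=1'34$, $T_3=12'4$, $T_4=123$.} By Lemma~\ref{lem:basic},
\begin{gather*}
a_1=(-,+,0,0),\quad a_2=(0,-,+,0),\quad a_3=(+,0,-,0),\quad a_4=(+,0,0,-),\\
a'_1=(-,0,*,*),\quad a'_2=(*,-,0,*),\quad a'_3=(0,*,-,+),\quad a'_4=(0,*,*,-).
\end{gather*}
Choose $\lambda,\alpha>0$ with $z=a'_3+\lambda a_4+\alpha a_1=(0,*,-,0)$. For some $\beta>0$, the vector $z+\beta a_2$ is a multiple of $e_2$, which is negative by~\eqref{eq:star}. For some smaller real $\beta^*$, the vector $z+\beta^*a_2$ is then a negative multiple of $e_3$. Subtract these two vectors in turn from the positive multiple $a'_3+\kappa a'_4+\kappa'a_2$ of $e_4$. We obtain vectors of $K$,
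\[
b=\kappa a'_4-\lambda a_4-\alpha a_1+\theta a_2,\qquad
b^*=\kappa a'_4-\lambda a_4-\alpha a_1+\theta^*a_2,
\]
with $\kappa>0$, where $b$ has zero third coordinate and $b^*$ has zero second coordinate.

Suppose the second coordinate of $a'_4$ is positive. Add to $b^*$ a point of the facet $T_2$ that cancels $a_4$, and a multiple of $e_3$, expanded on $T_4$, that cancels $a_1$. The sum is a combination of $1'234'$ whose coefficients are positive, except possibly that of $a_2$. Its second coordinate is zero, so that coefficient is positive too. This contradicts~\eqref{eq:star}.

Otherwise $a'_4=(0,-,+,-)$, so $\theta<0$. Add to $b$ a point of the facet $T_3$ that cancels $a_4$, and a point of the facet $T_4$ that cancels $a_2$. The sum is a combination of $12'34'$ whose coefficients are positive, except possibly that of $a_1$. Its second coordinate is nonnegative, so that coefficient is positive too. This again contradicts~\eqref{eq:star}.

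Thus the closure of every hole contains a nonzero vector of $\Sigma_2$, and such a vector is not surrounded. The equivalence follows.
\end{proof}

\section{Algebraic Characterization}\label{sec:alg}
We return to arbitrary arrangements in $\bbr^4$. Write $[abcd]$ for the determinant of four vectors, and call it a \emph{bracket} when they are in $\Sigma_0$. For the arrangement of a matrix $M$, the brackets are, up to sign, $1$ and the subdeterminants of $M$. For a c-pair $ab$ and c-triples $T,U$, put
\[
D(ab;T,U)=[Ta][Ub]-[Tb][Ua].
\]
Let $\mathcal D$ consist of the images under all relabelings of
\[
D_1=D(12;1'34,1'2'4'),\qquad D_2=D(12;1'34,2'34'),\qquad D_3=D(12;1'34,2'3'4').
\]
The three polynomials in~\eqref{eq:three} are, up to sign, $D(1'2;13'4,12'3)$, $D(12';1'34,23'4)$ and $D(1'2;134,2'3'4')$. These are relabelings of $D_1$, $D_2$ and $D_3$ respectively.

\subsection{Sufficiency}
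Call $T,U$ \emph{twins} for the pair $ab$ if, up to relabeling, $(ab;T,U)=(12;1'34,1'3'4')$. For a given pair, each triple has at most one twin. Twins have the same type, which is the index of $a$ or of $b$.

\begin{lemma}\label{lem:list}
Unless $T,U$ are twins for $ab$, the polynomial $D(ab;T,U)$ is, up to sign, zero, a product of two brackets, or a member of $\mathcal D$.
\end{lemma}
\begin{proof}
If $ab$ meets $T$ or $U$, one of the two terms vanishes. If $T=cdu$ and $U=cdv$, the Grassmann--Pl\"ucker relation gives $\pm[cduv][cdab]$. Otherwise take $ab=12$. Each triple is then $1'2'u$, $1'\tau$ or $2'\tau$, where $u$ has index $3$ or $4$ and $\tau$ is a c-pair on these two indices. Two triples of the first form share two vectors, so we may take $T=1'34$. Up to exchanging the indices $3$ and $4$, a triple sharing at most one vector with $T$ is $1'2'4'$, $2'34'$, $2'3'4'$ or $1'3'4'$.
\end{proof}

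\begin{theorem}\label{thm:signs}
Suppose that each bracket and each member of $\mathcal D$ has the same sign, in $\{-,0,+\}$, on two arrangements in $\bbr^4$. Then both are covering or neither is. In particular, whether a $4$-by-$4$ matrix is a Q-matrix is determined by the signs of its subdeterminants and of the members of $\mathcal D$.
\end{theorem}
\begin{proof}
A \emph{wall} is a c-triple that extends to the generators of a full c-cone. The two arrangements have the same walls. Let $\sigma(x)$ be the list of the signs of $[Tx]$ over all walls $T$. A \emph{chamber} is a non-empty set on which $\sigma$ takes a given value without zeros. Call it \emph{free} if it lies in no full c-cone. By Cramer's rule, this depends only on its sign vector and on the signs of the brackets. Since the other c-cones are nowhere dense, the union $N$ of the closures of the free chambers is the set of vectors that are not surrounded.

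Assume the first arrangement is not covering, and mark objects of the second with a tilde. We find a nonzero $p\in N$ and a vector $\tilde p$ with $\tilde\sigma(\tilde p)=\sigma(p)$. We then show that the chambers around $p$ and around $\tilde p$ have the same sign vectors. This produces a free chamber of the second arrangement.

\emph{Step 1: the choice of $p$.} If $N$ contains a nonzero vector of $\Sigma_0$, take it as $p$ and take its counterpart as $\tilde p$. Otherwise, by Theorem~\ref{thm:four} and after relabeling, $a_1,a_2$ are linearly independent and $x(t)=a_1+ta_2$ lies in $N$ for some $t>0$. Such values of $t$ form finitely many disjoint compact intervals. Let $[t_0,t_1]$ be one of them. For each wall $V$ with $[Va_2]\neq0$, put $t_V=-[Va_1]/[Va_2]$.

We claim that $t_0=t_U$ for a wall $U$ containing $a'_2$. Take a generic point $y$ of a free chamber, close to $x(t_0)$, and move it in the direction $-a_2$. The vector $x(t)$ is surrounded for $t$ slightly below $t_0$. So the moving point meets a full c-cone, at a first point that tends to $x(t_0)$ as $y$ does. This point lies in $\la U\ra$ for a wall $U$ with $[Ua_2]\neq0$. If $U$ had type $2$, the full c-cone $\la U,a_2\ra$ would contain $y$. Hence $a'_2\in U$, and the claim follows as there are finitely many walls. Symmetrically, $t_1=t_T$ for a wall $T$ containing $a'_1$. In particular $T$ and $U$ are not twins for $12$, and if $T=U$, this wall has no twin.

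It suffices to find $t\in[t_0,t_1]$ and a real $\tilde t$ with $\sgn(t-t_V)=\sgn(\tilde t-\tilde t_V)$ for all $V$ as above. We can then take $p=x(t)$ and $\tilde p=\tilde x(\tilde t)$. By Lemma~\ref{lem:list}, $t_V-t_{V'}$ and $\tilde t_V-\tilde t_{V'}$ have the same sign unless $V,V'$ are twins.

If $t_0=t_1$, take $t=t_0$ and $\tilde t=\tilde t_U=\tilde t_T$. This works because no wall is a twin of both $T$ and $U$.

If $t_0<t_1$, there are consecutive distinct values $t_X<t_Y$ in $[t_0,t_1]$ with $X,Y$ not twins, since $T,U$ are not twins and each wall has at most one twin. Take $t$ strictly between them. Whenever $t_V<t<t_{V'}$, we have $\tilde t_V<\tilde t_{V'}$. This is clear unless $V,V'$ are twins. In that case one of $X,Y$ differs from both, and the inequality follows by comparing each with it. So a suitable $\tilde t$ exists.

\emph{Step 2: the chambers around $p$.} Let $Z$ be the set of walls with $[Tp]=0$. The chambers whose closure contains $p$ correspond to the chambers defined by the forms $[T\,\cdot\,]$, $T\in Z$. These forms span a space of dimension at most $3$. For $T,U,V\in Z$, define the alternating function $\chi$ by the identity
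\[
\det\begin{pmatrix}[Tx]&[Ty]&[Tz]\\ [Ux]&[Uy]&[Uz]\\ [Vx]&[Vy]&[Vz]\end{pmatrix}=\chi(T,U,V)\,[pxyz]\qquad(x,y,z\in\bbr^4).
\]
We show that $\chi$ and $\tilde\chi$ have the same signs. Order the three walls so that $T,U$ have different types, unless all three types agree. Let $w$ complete $V$ to a full c-cone. Since $p$ is a nonzero vector of $(V)$, we can write $V=abc$ with $[pabw]\neq0$. The sign of this determinant is recorded in $\sigma(p)$, because $abw$ is a wall. Substituting $(a,b,w)$ gives
\[
\chi(T,U,V)\,[pabw]=D(ab;T,U)\,[Vw].
\]
By our ordering, $T,U$ are not twins for $ab$. Lemma~\ref{lem:list} now gives the equality of signs.

We use the standard facts that the signs of the maximal determinants of a spanning family of forms determine its cocircuits (the nonzero sign vectors of minimal support), and that the cocircuits determine the sign vectors of the chambers~\cite[Chapter 3]{OM}. This settles the case $\chi\not\equiv0$. If $\chi\equiv0$, both families have rank at most $2$. Each wall spans its own hyperplane and $\Sigma_0$ spans $\bbr^4$, so every cocircuit is the sign vector of some $\pm a$ with $a\in\Sigma_0$. The cocircuits are then determined by the signs of the brackets.
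\end{proof}

\subsection{Necessity}
We exhibit Q-matrices near which a single member of $\mathcal D$ decides the question.

\begin{example}\label{ex:three}
Let
\begin{gather*}
a_1=(1,1,0,0),\quad a_2=(-1,1,0,0),\quad a_3=(0,0,1,0),\quad a'_3=(0,0,0,1),\\
a_4=(-1,-2,-1,-6),\quad a'_4=(1,-2,-6,-1),
\end{gather*}
and complete the arrangement in one of three ways:
\[
\begin{array}{c|cccc}
j&a'_1&a'_2&U&h_U\\ \hline
1&(1,3,-13,6)&(-1,3,7,0)&1'2'4'&-7x_1-x_3-x_4\\
2&(1,3,0,6)&(-1,3,5,1)&2'34'&-x_1-x_4\\
3&(1,3,0,6)&(-1,3,6,0)&2'3'4'&-6x_1-x_3
\end{array}
\]
Put $T=1'34$ and $h_T=6x_1-x_4$, so that $D_j=D(12;T,U)$. The forms $h_T,h_U$ vanish on $T,U$ respectively. The vector $p=(0,1,0,0)$ lies in $\la12\ra^\circ$, in $\la T\ra^\circ$ and in $\la U\ra^\circ$. For instance, $12p=a'_1+7a'_2+6a'_4$ when $j=1$.
\end{example}

\begin{proposition}\label{prop:local}
With $x(t)$ and $t_V$ as above, an arrangement close enough to the $j$th one of Example~\ref{ex:three} is covering if and only if $t_T\leq t_U$.
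\end{proposition}
\begin{proof}
Let $W=(a_3,a'_3)$ and $L=\la a_3,a'_3\ra$, and let $\Sigma'$ be the union of the cones of the c-sets on the indices $1,2,4$. A vector $q$ is covered exactly when $\Sigma'$ meets the boundary of the quadrant $q-L$ in the plane $q+W$. In the example, the only nonnegative combinations of these c-sets lying in $W$ are the multiples of
\[
u=3a_1+a_2+2a_4,\quad u'=a_1+3a_2+2a'_4,\quad v=5a_1+a'_2+4a_4,\quad v'=a'_1+5a_2+4a'_4 .
\]
In the basis $a_3,a'_3$, the vectors $u,u'$ have two negative coordinates, while $v,v'$ each have a positive and a negative one. Four combinations with these properties persist in nearby arrangements. A ray of $q+W$ directed by $u$ or $u'$ eventually enters the interior of $q-L$. One directed by $v$ or $v'$ is eventually outside $q-L$.

\emph{Suppose $t_T\leq t_U$.} Modulo $W$, the cones $\la14\ra$, $\la24'\ra$ and $\la12\ra$ cover the plane. If $q+W$ contains $y\in\la14\ra$, the two rays from $y$ directed by $u$ and $v$ lie in $\Sigma'$. Their union meets the boundary of $q-L$, so $q$ is covered. The same holds for $\la24'\ra$, using $u'$ and $v'$.

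Now let $q\in y+W$ with $y\in\la12\ra$. If $y\notin q-L$, the ray from $y$ directed by $u$ shows that $q$ is covered. Otherwise $q\in y+L$, and $y$ lies in $\la x(t_T),a_2\ra$ or in $\la a_1,x(t_U)\ra$.

In the first case $y\in\la1'24\ra+L$, so $q-L$ meets $\la1'24\ra$. Also $q+W$ meets $\la1'2\ra$. The section of $\la1'24\ra\cup\la1'24'\ra$ by $q+W$ is therefore connected, meets $q-L$, and contains a ray directed by $v'$. So $q$ is covered.

In the second case, $y\in\la12'4'\ra+L$ for $j=2,3$. For $j=1$ we have $y\in\la1'2'4'\ra+L$, because the positive expansion $a_1=3a'_2+4a'_4+3a_3+4a'_3$ persists. The plane $q+W$ meets $\la2'4'\ra$ and $\la12'\ra$. Its intersection with $\la1'2'4'\ra\cup\la12'4'\ra\cup\la12'4\ra$ is therefore connected, meets $q-L$, and contains a ray directed by $v$. So $q$ is covered.

\emph{Suppose $t_U<t_T$.} We first locate the c-cones containing $p$ in the example itself. The six triples of $\Sigma'$ not containing $12$ cut $p+W$ in a polygonal path. Its end rays are directed by $v'$ and $v$, and its vertices come from the pairs $1'2$, $1'4$, $1'2'$, $2'4'$, $12'$. In the coordinates $(x_3,x_4)$ they are
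\[
\begin{array}{c|ccccc}
j=1&(-\frac{13}4,\frac32)&(-14,0)&(-1,1)&(1,-1)&(\frac74,0)\\[2pt]
j=2&(0,\frac32)&(-1,0)&(\frac56,\frac76)&(-1,0)&(\frac54,\frac14)\\[2pt]
j=3&(0,\frac32)&(-1,0)&(1,1)&(0,-1)&(\frac32,0)
\end{array}
\]
The path meets the nonpositive half-axes only where $T$ and $U$ account for it. So $p$ lies only in c-cones whose generators include $12$, $T$ or $U$. No c-set has a nontrivial nonnegative linear dependence, as none of $u,u',v,v'$ is parallel to $a_3$ or $a'_3$. By compactness, the other c-cones avoid a fixed neighborhood of $p$ in all nearby arrangements.

In such an arrangement take $t_U<t<t_T$, and let $q=x(t)+\varepsilon(a_3+a'_3)$ with $\varepsilon>0$ small. Then $q$ is close to $p$. The perturbed forms $h_T$ and $h_U$ are positive at $q$, and nonpositive on the c-cones whose generators include $T$ and $U$ respectively. Modulo $(a_1,a_2)$, the vectors $a_4,a'_4$ are negative combinations of $a_3,a'_3$, so the c-cones whose generators include $12$ also miss $q$. Hence $q$ is not covered.
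\end{proof}

\begin{theorem}\label{thm:needed}
Let $\mathcal F$ be a finite set of nonzero real polynomials in the entries of a $4$-by-$4$ matrix $M$, whose signs determine whether $M$ is a Q-matrix. Then every member of $\mathcal D$, evaluated on the arrangement of $M$, divides a member of $\mathcal F$.
\end{theorem}
\begin{proof}
Let $D=D(ab;T,U)\in\mathcal D$. It is irreducible over $\mathbb C$ as a polynomial in $32$ variables. Indeed, it is a bilinear form of rank $2$ in $(a,b)$, so in any factorization into two factors, one involves neither vector. That factor can vanish only where the forms $[T\,\cdot\,]$ and $[U\,\cdot\,]$ are linearly dependent. This requires three vectors to be dependent, or at least five to lie in a hyperplane. These conditions have codimension at least $2$, so the factor is constant.

After relabeling, Proposition~\ref{prop:local} gives an arrangement near which covering is equivalent to $D\geq0$, or to $D\leq0$. There $D$ vanishes, and its gradient with respect to $a$ does not. The nearby real zeros of $D$ are thus Zariski dense in the hypersurface $D=0$.

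Let $A,A'$ be the matrices with columns $a_i$ and $a'_i$. For $F\in\mathcal F$, put $\hat F=(\det A)^kF(-A^{-1}A')$, with $k$ large enough that $\hat F$ is a polynomial. If $D$ divided no $\hat F$, there would be a nearby real zero of $D$ at which $\det A$ and all the $\hat F$ are nonzero. Around it the signs of the $F(-A^{-1}A')$ are constant while the covering property is not, a contradiction. So $D$ divides some $\hat F$. It remains to set $A=I$ and $A'=-M$.
\end{proof}

\section{Q-covering for $n\geq5$}\label{sec:five}
We build a small cell enclosed by the first $n-1$ dyads, and place the opposites of the last two vectors inside it. Locating these opposites with respect to the remaining cones is the point of view of Kelly and Watson~\cite{KW}.

\begin{theorem}\label{thm:five}
For every $n\geq5$, there is an arrangement in $\bbr^n$ with exactly one hole, which is a ghost. Thus every nonzero vector of $\Sigma_{n-2}$ is surrounded, although $\Sigma\neq\bbr^n$.
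\end{theorem}
\begin{proof}
Let $m=n-2\geq3$. Use coordinates $(x,t,r)\in\bbr^m\times\bbr\times\bbr$, let $\mathbf 1\in\bbr^m$ be the all-ones vector, and let $p=(0,0,1)$. Put $\varepsilon_1=\varepsilon_2=\varepsilon$ and $\varepsilon_k=0$ for $k\geq3$. Define
\[
a_k=(e_k,0,0),\quad a'_k=(e_k-\mathbf 1,\varepsilon_k-1,0)\quad(k\leq m),\qquad
a_{n-1}=(0,1,1),\quad a'_{n-1}=(\mathbf 1,2,1).
\]
Let $\Sigma'$ be the union of the cones of the c-sets formed from these $n-1$ dyads.

First let $\varepsilon=0$. Consider a nontrivial nonnegative combination of such a c-set, with coefficients $w_k,z_k,\gamma,\gamma'$ on $a_k,a'_k,a_{n-1},a'_{n-1}$. With $\zeta=\sum_kz_k$, it lies in $\bbr p$ exactly when
\[
w_k+z_k=\zeta-\gamma'\quad(k\leq m),\qquad \zeta=\gamma+2\gamma'.
\]
If $\gamma'=0$, exactly one $z_k$ is nonzero. If $\gamma'>0$, exactly two are. So the combination has $n-1$ nonzero terms, and its support is one of
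\[
T_k=\{a'_k,a_{n-1}\}\cup\{a_j:j\leq m,\ j\neq k\},\qquad
V_{kl}=\{a'_k,a'_l,a'_{n-1}\}\cup\{a_j:j\leq m,\ j\neq k,l\}.
\]
Each of these sets is linearly independent and has $p$ in the relative interior of its cone. By compactness, there is a neighborhood $O$ of $p$ with two properties for all small $\varepsilon$. It meets no cone of $\Sigma'$ with at most $n-2$ generators, and each $\la T_k\ra$ and $\la V_{kl}\ra$ contains the intersection of $O$ with its hyperplane. These hyperplanes are $x_k=0$ and $t=\ell_{kl}$, where
\[
\ell_{kl}=x_k+x_l+\varepsilon_k(r-x_l)+\varepsilon_l(r-x_k).
\]

For small $\varepsilon>0$, let $C$ be the open cone defined by
\[
x_1,x_2<0,\qquad x_j>0,\qquad \max(\ell_{1j},\ell_{2j})<t<\ell_{12}\qquad(3\leq j\leq m).
\]
It contains points near $(0,3\varepsilon/2,1)$. Adding $\ell_{1j}<\ell_{12}$ and $\ell_{2j}<\ell_{12}$ gives
\[
(1-2\varepsilon)(|x_1|+|x_2|)+2(1-\varepsilon)x_j<2\varepsilon r .
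\]
So $\overline C$ is the cone over a polytope in $r=1$ that shrinks to $p$ as $\varepsilon\to0$. Fix $\varepsilon$ so that this polytope lies in $O$. The boundary of $C$ is then in $\Sigma'$. A cone of $\Sigma'$ that meets $C$ has $n-1$ independent generators and no relative boundary point in $C$, so it contains the whole section of $C$ by its hyperplane. Hence any component $H$ of $C\setminus\Sigma'$ is an open convex cone whose boundary lies in $\Sigma'$. Choose one, and take any $a_n,a'_n\in-H$.

Let $a\in\{a_n,a'_n\}$ and $\lambda\geq0$. If $y+\lambda a$ lies in $H$, or in $\overline H\setminus\{0\}$, then so does $y$. Therefore $H$ is uncovered and $\overline H\cap\Sigma_{n-2}=\{0\}$. If $q\notin H$, then $q-\lambda a_n\in H$ for large $\lambda$. This ray meets the boundary of $H$, which lies in $\Sigma'$, so $q$ is covered. Thus $\Sigma=\bbr^n\setminus H$.
\end{proof}

\section*{Conclusion}
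For $n\geq3$, surrounding the nonzero vectors of $\Sigma_{n-2}$ guarantees a covering exactly when $n=3$, by~\cite{GK}, or $n=4$, by Theorem~\ref{thm:four}. In dimension $4$, the polynomials that must be added to the subdeterminants are precisely the members of $\mathcal D$. Each compares the points at which two complementary hyperplanes cross a face with two generators.

We have not listed the sign patterns that give Q-matrices, and a compact formula for them would be useful. In higher dimensions, Theorem~\ref{thm:five} shows that a hole can avoid every complementary face of codimension two. Finding the polynomials needed for $n=5$ will therefore require another way of locating holes.

\begin{thebibliography}{99}
\bibitem{AC} M. Aganagi\'c and R. W. Cottle. On Q-matrices. Technical Report SOL 78-9, Stanford University, 1978.
\bibitem{OM} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White and G. M. Ziegler. \emph{Oriented Matroids}. Second edition, Cambridge University Press, 1999.
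\bibitem{CPS} R. W. Cottle, J.-S. Pang and R. E. Stone. \emph{The Linear Complementarity Problem}. SIAM, 2009.
\bibitem{DM} J. A. De Loera and W. D. Morris, Jr. Q-matrix recognition via secondary and universal polytopes. \emph{Math. Program.} 85:259--276, 1999.
\bibitem{FWM} J. T. Fredricksen, L. T. Watson and K. G. Murty. A finite characterization of K-matrices in dimensions less than four. \emph{Math. Program.} 35:17--31, 1986.
\bibitem{GGT} C. B. Garcia, F. J. Gould and T. R. Turnbull. Relations between PL maps, complementary cones, and degree in linear complementarity problems. In \emph{Homotopy Methods and Global Convergence}, Plenum, 1983.
\bibitem{GK} K. Ghorbal and C. Kozaily. On covering Euclidean space with Q-arrangements of cones. arXiv:2203.12333.
\bibitem{KW} L. M. Kelly and L. T. Watson. Q-matrices and spherical geometry. \emph{Linear Algebra Appl.} 25:175--189, 1979.
\bibitem{Lemke} C. E. Lemke. Bimatrix equilibrium points and mathematical programming. \emph{Management Sci.} 11:681--689, 1965.
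\bibitem{Morris} W. D. Morris, Jr. Counterexamples to Q-matrix conjectures. \emph{Linear Algebra Appl.} 111:135--145, 1988.
\bibitem{Murty} K. G. Murty. On the number of solutions to the complementarity problem and spanning properties of complementary cones. \emph{Linear Algebra Appl.} 5:65--108, 1972.
\bibitem{NS} D. Q. Naiman and R. E. Stone. A homological characterization of Q-matrices. \emph{Math. Oper. Res.} 23:463--478, 1998.
\bibitem{PGS} S. Pratihar, M. S. Gowda and K. C. Sivakumar. Linear complementarity properties of some classes of banded matrices. arXiv:2603.10322, 2026.
\bibitem{RT} M. Radons and J. Tonelli-Cueto. Generalized Perron roots and solvability of the absolute value equation. arXiv:1912.08157.
\end{thebibliography}

\end{document}
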